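**Research Note**

Claude

*Autonomous unpublished manuscript*

# A short proof that the smallest-first method gives a facet or an implicit equality for the 0–1 knapsack polyhedron

**Keywords:** 0–1 integer programming; Facet; Knapsack problem.

**Abstract.** Kianfar, Kianfar, and Rafiee derive an inequality with 0–1 coefficients from a knapsack constraint $\sum_j a_jx_j\ge b$, where $a_j>0$ and $0<b<\sum_j a_j$, by removing variables one at a time. They proved that if the smallest coefficient is always removed first, the result defines a facet or is an implicit equality that fixes variables. This note gives a short, self-contained proof under the same assumptions. In the facet case, the stopping rule shows directly that each variable except the last can be flipped at some point of the face, with at most the last variable changing in compensation. No matrix, minimal cover, or lifting is needed.

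## 1. Introduction

Each row of a 0–1 integer program defines a knapsack polyhedron, whose facets are a standard source of cutting planes. Balas [1], Wolsey [2], and Hammer et al. [3] characterized the facets with 0–1 coefficients, in terms of what Balas calls extensions of strong covers. Chen and Zhu [4] showed that recognizing knapsack facets is $D^p$-complete in general, but takes polynomial time when the inequality has a fixed number of distinct positive coefficients. In related settings, Padberg [5] showed that maximal cliques give facets of the set packing polyhedron, and Nemhauser and Trotter [6] extended this to independence systems. Chvátal [7] obtained facets from connected graphs of critical edges. Laurent [8] and Sassano [9] developed such conditions for independence systems and for set covering, respectively.

Kianfar et al. [10] proposed a method that needs neither an initial cover nor a lifting sequence. Their main result is that, under the "smallest $a_j$ first" rule, its output defines a facet or is an implicit equality. Their proof constructs and counts two families of points and arranges $n$ of them in a block matrix. It then uses row operations and a second partition into blocks to show that the matrix is invertible. The full dimensionality of the polyhedron is asserted without proof. The facet case can also be deduced from [1], as indicated in Remark 1, but that route adds a translation into covers to the proof of a more general theorem.

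This note proves the result from the definition of a facet. The two moves it uses, dropping an item and exchanging two items, are classical: up to complementation, they underlie the clique and critical-edge arguments of [5–9]. The simplification is that the last two stopping tests of the method supply these moves directly, and that every exchange can use the same variable $x_n$. The resulting directions are unit vectors in the first $n-1$ coordinates, so their independence needs no computation.

## 2. Facet generation method

Consider the set

$$X=\Big\{x\in\{0,1\}^n:\ \sum_{j=1}^n a_jx_j\ge b\Big\},\qquad 0<a_1\le\dots\le a_n,\qquad 0<b<\sum_{j=1}^n a_j. \tag{1}$$

Under the "smallest $a_j$ first" rule, the method of [10] removes $x_1,x_2,\dots$ in turn. After $t\ge0$ removals, it has the valid relaxation

$$\sum_{j=t+1}^n a_jx_j\ge b_t,\qquad\text{where } b_t=b-\sum_{j=1}^t a_j. \tag{2}$$

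Let $k_1(t)$ be the number of coefficients among $a_{t+1},\dots,a_n$ needed to reach a sum of at least $b_t$ when the smallest are taken first. Let $k_2(t)$ be the number needed when the largest are taken first. The method stops at the first $t=T$ with $k_1(T)=k_2(T)$. With $k$ denoting this common value, it returns

$$\sum_{j=T+1}^n x_j\ge k. \tag{3}$$

(This is Inequality (4) of [10]. Its upper limit is printed there as $k_1$, but is $n$ in the proof.)

To see that the method stops, put $m=k_1(0)$, the least index with $a_1+\dots+a_m\ge b$. The definitions give

$$1\le k_2(t)\le k_1(t)=m-t\qquad\text{for } 0\le t<m. \tag{4}$$

Both counts equal 1 at $t=m-1$. Hence $T<m$ and $1\le k\le n-T$.

By (4), the two counts agree at $t$ exactly when the $m-t-1$ largest coefficients sum to less than $b_t$. With partial sums computed in advance, the method therefore takes $O(n)$ arithmetic operations on sorted coefficients.

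**Proposition 1** (Kianfar et al. [10])**.** *Under the assumptions in (1), Inequality (3) is valid for $X$. If $k=n-T$, it is an implicit equality that fixes the $k$ variables $x_{T+1},\dots,x_n$ at 1. Otherwise, $conv(X)$ has dimension $n$ and Inequality (3) defines a facet of it.*

**Proof.** Call the positions $T+1,\dots,n$ the *tail*. By (2), every point of $X$ has at least $k_2(T)=k$ ones in the tail. This proves validity and settles the case $k=n-T$.

Suppose $k<n-T$. Let $F$ be the set of points of $X$ that satisfy (3) with equality, and let $e_i$ be the $i$th unit vector. Fix $i<n$. Let $x$ be the 0–1 point whose ones are at $1,\dots,T$ and at the last $k$ tail positions other than $i$. In particular, $x_n=1$. Since $k_1(T)=k$, any $k$ tail coefficients sum to at least $b_T$, so $x\in F$.

- If $i>T$, then $x+e_i-e_n\in F$ for the same reason.
- If $i\le T$, the method did not stop at $T-1$, so $k_2(T-1)<k_1(T-1)=k+1$ by (4). Thus the $k$ largest coefficients sum to at least $b_{T-1}=b_T+a_T$. This says that $\sum_j a_jx_j\ge b+a_T\ge b+a_i$, so $x-e_i\in F$.

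Hence each of the $n-1$ vectors

$$e_1,\ \dots,\ e_T,\quad e_{T+1}-e_n,\ \dots,\ e_{n-1}-e_n$$

is a difference of two points of $F$. They are independent, since deleting the last coordinate leaves the standard basis of $\mathbb R^{n-1}$. So $F$ affinely spans the hyperplane of (3). The point $(1,\dots,1)\in X$ lies off this hyperplane, because $n-T>k$. Therefore $conv(X)$ has dimension $n$, and (3) defines a facet. $\square$

**Remark 1.** For comparison, the classical route to the facet case is as follows. Complementing the variables gives a packing constraint with capacity $c=\sum_j a_j-b$, in which any $r=n-m\ge1$ items fit. The stopping test at $t$ becomes

$$a_{t+1}+\dots+a_{t+r+1}>c.$$

Thus $C=\{T+1,\dots,T+r+1\}$ is a minimal cover, and its extension is the tail. The cover is strong, because either $T=0$ or the test failed at $T-1$. Replacing its two heaviest items by item $n$ leaves $r$ items, which fit. These are the hypotheses of Balas's theorem [1, Theorem 1], restated in [4, Theorem 5], whose conclusion is the complemented form of (3).

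On that route, the dimension argument remains to be done inside the cited theorem. The proof above contains the whole dimension argument. It never identifies $C$, and it treats the variables of $C$ and the rest of the tail alike.

## 3. Conclusion

The facet guarantee of the smallest-first method comes from its stopping rule. Stopping at $T$ makes the inequality valid and, unless it is an implicit equality, allows exchanges with $x_n$ inside the face. When $T\ge1$, not stopping at $T-1$ allows any removed variable to be dropped from a point of the face. These observations replace the point count and the matrix argument of [10], and they also establish the full dimensionality used there.

## References

1. Balas, E. "Facets of the knapsack polytope", *Mathematical Programming*, **8**, pp. 146–164 (1975).
2. Wolsey, L.A. "Faces for a linear inequality in 0–1 variables", *Mathematical Programming*, **8**, pp. 165–178 (1975).
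3. Hammer, P.L., Johnson, E.L., and Peled, U.N. "Facet of regular 0–1 polytopes", *Mathematical Programming*, **8**, pp. 179–206 (1975).
4. Chen, R. and Zhu, H. "The complexity of recognizing facets for the knapsack polytope", arXiv:2211.03311 (2022).
5. Padberg, M.W. "On the facial structure of set packing polyhedra", *Mathematical Programming*, **5**, pp. 199–215 (1973).
6. Nemhauser, G.L. and Trotter, L.E. "Properties of vertex packing and independence system polyhedra", *Mathematical Programming*, **6**, pp. 48–61 (1974).
7. Chvátal, V. "On certain polytopes associated with graphs", *Journal of Combinatorial Theory, Series B*, **18**, pp. 138–154 (1975).
8. Laurent, M. "A generalization of antiwebs to independence systems and their canonical facets", *Mathematical Programming*, **45**, pp. 97–108 (1989).
9. Sassano, A. "On the facial structure of the set covering polytope", *Mathematical Programming*, **44**, pp. 181–202 (1989).
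10. Kianfar, F., Kianfar, K., and Rafiee, M. "A very fast method for guaranteed generation of one facet for 0–1 knapsack polyhedron", *Scientia Iranica*, **31**(6), pp. 535–539 (2024). DOI: 10.24200/sci.2022.54438.4026
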